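# ZERO-SUM FICTITIOUS PLAY FROM A RANDOM START REACHES ANY FIXED ACCURACY IN POLYLOGARITHMICALLY MANY STEPS

Claude

*Autonomous unpublished manuscript*

Let $A=(a_{ij})$ be the $m\times n$ pay-off matrix of a two-person zero-sum game, scaled so that $0\le a_{ij}\le1$, and put $N=m+n$. The row player maximizes. We write max and min for the largest and smallest components of a vector. If $X$ and $Y$ are probability vectors on the rows and on the columns, the value of the game lies between $\min XA$ and $\max AY$. We call

$$\max AY-\min XA$$

the *gap* of the pair $(X,Y)$. A pair with gap $0$ is a solution, and a pair with gap at most $\varepsilon$ secures the value to within $\varepsilon$ for each player.

Brown [1] proposed to find such pairs by fictitious play, in which each player keeps a score for every pure strategy and always uses one with the best score. Robinson [2] proved that the gap tends to zero. A step consults only one row and one column, so the method suits very large matrices, provided that the number of steps grows slowly with their size.

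Robinson's formulation leaves the initial scores free. We prove that if they are drawn once from a suitable exponential distribution, then with high probability any fixed accuracy is reached in a number of steps bounded by a power of $\log N$. The power depends on the accuracy. This holds for every matrix, for simultaneous or alternating moves, and however ties are broken. The iteration itself is unchanged. By contrast, with a start and a rule for ties fixed in advance, $\min(m,n)$ steps may be needed to make any progress.

The classical general estimate is that of Shapiro [3], who obtained the rate $O(t^{-1/(m+n-2)})$ from Robinson's proof. It gives a number of steps exponential in $N$. Karlin [4] conjectured the rate $O(t^{-1/2})$, but Daskalakis and Pan [5] found runs with rate $t^{-1/n}$ by breaking ties adversarially. Without ties after the first step, Wang [6] obtained the rate $t^{-1/3}$, and Abernethy, Lazarsfeld and Wibisono [7] obtained $t^{-1/k}$ for every integer $k\ge2$. Random initialization has been tried experimentally in a non-zero-sum game [8].

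Bounds logarithmic in $N$ are known for other procedures, which randomize afresh at every step. These include the method of Grigoriadis and Khachiyan [9] and the perturbed best replies that originate with Hannan [10]; see [11], [12]. The usual analysis of perturbed replies permits a single perturbation only if the opponent's moves are independent of it. An opponent who reacts can bring two rows level and then repeatedly defeat whichever one leads. In fictitious play the opponent does react, so a different argument is required.

Write $A_{i\cdot}$ and $A_{\cdot j}$ for the rows and columns of $A$, and $u_j,v_i$ for the components of vectors $U,V$.

**DEFINITION 1.** A *vector system* for $A$ consists of vectors $U(t)\in\mathbb R^n$ and $V(t)\in\mathbb R^m$, $t=0,1,\dots$, such that

$$U(t+1)=U(t)+A_{i_t\cdot},\qquad V(t+1)=V(t)+A_{\cdot j_t},\qquad v_{i_t}(t)=\max V(t),$$

and either $u_{j_t}(t)=\min U(t)$ for all $t$ (the *first kind*) or $u_{j_t}(t+1)=\min U(t+1)$ for all $t$ (the *second kind*). The pair $U(0),V(0)$ is the *start*.¹ Row $i_t$ and column $j_t$ are *used* at step $t$. We denote by $X(t),Y(t)$ the relative frequencies of the rows and columns used at steps $0,\dots,t-1$, and by $g(t)$ their gap.

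¹ In [2] it is also required that $\min U(0)=\max V(0)$. This can be arranged by adding a constant to every component of $U$, which alters none of the choices.

Fix $0<\varepsilon<1$ and $0<\delta<1$. Logarithms are natural unless a base is shown. Put

$$\lambda=\log\frac{4N}{\varepsilon\delta},\qquad L=\Big\lceil\frac{4\lambda}{\varepsilon}\Big\rceil,\qquad K=64\lambda^2L^2 .$$

Then

$$\lambda>2,\qquad L\ge9,\qquad 4\lambda\le L\le5\lambda/\varepsilon,\qquad K\le1600\,\lambda^4/\varepsilon^2. \tag{1}$$

Let $\xi=(\xi_1,\dots,\xi_m)$ and $\zeta=(\zeta_1,\dots,\zeta_n)$ consist of $N$ independent exponential random variables of mean $1$.

**THEOREM 1.** *Let $A$ have entries in $[0,1]$, let $R$ be a positive integer, and put $T=LR$. With probability at least $1-\delta$, every vector system for $A$, of either kind, with the start $U(0)=-R\zeta$, $V(0)=R\xi$ has the following properties.*

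*(a) Its gap at time $T$ satisfies*

$$g(T)\le\frac\varepsilon2+\frac{22\log L}{\log T}.$$

*In particular, $g(T)\le\varepsilon$ if $T\ge L^{44/\varepsilon}$.*

*(b) It uses fewer than $K$ distinct rows and fewer than $K$ distinct columns in its first $T$ steps.*

For fixed $\varepsilon$ and $\delta$, then, $(\log N)^{O(1/\varepsilon)}$ steps suffice. The distribution of the start depends on the size of the matrix but not on its entries. By (b), the iteration reads only $O(N\varepsilon^{-2}\lambda^4)$ of the $mn$ entries. Apart from logarithms, this is the number read by the method of [9].

Our bound on the number of steps is not polynomial in $1/\varepsilon$, and we do not know whether it can be made so. In the total amount of computation, however, the part that is not polynomial can be separated from the size of the game.

**COROLLARY.** *In Theorem 1 take $\delta=1/4$, take the least $R$ with $LR\ge L^{44/\varepsilon}$, and break ties by least index. Given the start, with probability at least $3/4$ the pair $X(T),Y(T)$ has gap at most $\varepsilon$ and can be computed in*

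$$O\big(N\varepsilon^{-3}\log^5(N/\varepsilon)\big)+(2/\varepsilon)^{O(1/\varepsilon)}$$

*arithmetic operations and comparisons.*

Theorem 1 concerns one time $T$, to which the scale of the start is matched. We obtain a bound for all times, from the ordinary zero start, by attaching a small random bonus to each row and each column of the matrix.

**THEOREM 2.** *Let $A$ have entries in $[0,1]$, and let $B$ have the entries $b_{ij}=a_{ij}+(\xi_i-\zeta_j)/L$. With probability at least $1-\delta$, the following statements all hold.*

*(a) $|b_{ij}-a_{ij}|\le\varepsilon/4$ for all $i,j$.*

*(b) Every solution of $B$ gives positive probability to fewer than $K$ rows and fewer than $K$ columns.*

*(c) For every vector system for $B$, of either kind, with $U(0)=0$ and $V(0)=0$, the gap in the game $B$ satisfies*

$$g(t)\le\frac{90\log L}{\log t}\qquad\text{for all }t\ge2.$$

For fixed $\varepsilon$ and $\delta$, the numerator in (c) is of order $\log\log N$.

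The last theorem shows that the randomness in Theorem 1 is needed, that at least of order $\log N$ steps may be required from any start, and that the power $\varepsilon^{-2}$ in $K$ cannot be lowered. Its examples are of familiar types; compare [9], [13], [14].

**THEOREM 3.** *(a) Prescribe $m$, $n$, a kind of vector system, a start, and a deterministic rule for ties that depends only on the vectors and choices already produced. Then there is an $m\times n$ matrix of zeros and ones for which $g(t)=1$ whenever $1\le t<\min(m,n)$.*

*(b) For every positive integer $q$ there is a matrix of zeros and ones, with $2q$ rows and at most $4^q$ columns, in which every pair with gap less than $1/2$ gives positive probability to more than $q$ rows.*

*(c) If $m\ge2$ is a power of $2$, there is an $m\times(2m-2)$ matrix of zeros and ones in which every pair with gap at most $\varepsilon$ gives positive probability to at least $\min(m/2,\ 1/(8\varepsilon^2))$ rows.*

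Theorems 1 and 2 rest on four lemmas. The first two bound the error of a vector system in terms of the number of strategies it actually uses. The last two show that a random start keeps this number small, even against an opponent who knows the start.

For a vector system put

$$G(t)=\max V(t)-\min U(t),\qquad d_i(t)=\max V(t)-v_i(t),\qquad e_j(t)=u_j(t)-\min U(t).$$

Since the entries lie in $[0,1]$, each of these quantities changes by at most $1$ in a step. If row $i$ is used at step $s$, then $d_i(s)=0$. If column $j$ is used at step $s$, then $e_j(s)=0$ or $e_j(s+1)=0$. Hence, for either kind,

$$0\le d_{i_s}(t)\le t-s,\qquad 0\le e_{j_s}(t)\le t-s\qquad(s<t). \tag{2}$$

We begin with a weighted form of Lemmas 2 and 3 of [2].

**LEMMA 1.** *For every vector system and all integers $1\le h\le t$,*

$$G(t)-G(t-h)\le\frac1h\sum_{s=t-h}^{t-1}\big(d_{i_s}(t)+e_{j_s}(t)\big).$$

**PROOF.** Let $x$ and $y$ be the relative frequencies of the rows and columns used at steps $t-h,\dots,t-1$. During these steps, both $x\cdot V$ and $y\cdot U$ increase by $h\,xAy$. Therefore

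$$x\cdot V(t)-y\cdot U(t)=x\cdot V(t-h)-y\cdot U(t-h)\le G(t-h).$$

The left side equals $G(t)-\sum_i x_id_i(t)-\sum_j y_je_j(t)$, and the assertion follows.

**LEMMA 2.** *Let $A$ have entries in $[0,1]$, and let $T\ge2$. If a vector system for $A$, with any start, uses at most $k$ distinct rows and at most $k$ distinct columns in its first $T$ steps, then*

$$G(T)-G(0)\le(6+4\log k)\frac{T}{\log T}.$$

**PROOF.** Put $\Delta=G(T)-G(0)$. We may suppose that $\Delta\ge0$. For $1\le h\le T$,

$$\sum_{t=h}^T\big(G(t)-G(t-h)\big)=\sum_{r=0}^{h-1}\big(G(T-r)-G(r)\big)\ge h\Delta-h(h-1).$$

Lemma 1 therefore gives

$$\Delta\le h+\frac1{h^2}\sum_{\substack{0\le s<t\le T\\ t-s\le h}}\big(d_{i_s}(t)+e_{j_s}(t)\big).$$

Add these inequalities over the values $h=1,2,4,\dots$ that do not exceed $T$. There are more than $\log_2T$ such values, and their sum is less than $2T$. The sum of $h^{-2}$ over those with $h\ge t-s$ is at most $\frac43(t-s)^{-2}$. Thus

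$$\Delta\log_2T\le2T+\frac43\sum_{0\le s<t\le T}\frac{d_{i_s}(t)+e_{j_s}(t)}{(t-s)^2}. \tag{3}$$

By (2), the last sum is dominated by discrete Marcinkiewicz integrals. We estimate it by the maximal function argument of Hardy and Littlewood (see [15], Chapter I), which we give in full.

Fix a row $i$ that is used. Let $E$ be the set of steps $s<T$ at which it is used, and put $T_i=|E|$. For $1\le t\le T$ define

$$\mu(t)=\max_{1\le r\le t}\frac{|E\cap[t-r,t)|}{r}.$$

Suppose that $E$ has elements below $t$, and list their distances from $t$ as $r_1<r_2<\cdots$. Then $r_p\ge\max(r_1,\ p/\mu(t))$, and $d_i(t)\le r_1$ by (2). Consequently

$$\sum_{s\in E,\ s<t}\frac{d_i(t)}{(t-s)^2}\le r_1\int_0^\infty\frac{dp}{\max(r_1,\ p/\mu(t))^2}=2\mu(t). \tag{4}$$

The bound $2\mu(t)$ also holds when the sum is empty.

For $\alpha>0$, at most $T_i/\alpha$ values of $t$ have $\mu(t)>\alpha$. To see this, take the largest such $t$, and choose $r$ with $|E\cap[t-r,t)|>\alpha r$. Discard the $r$ times $t-r+1,\dots,t$, and repeat with the largest such time that remains. The chosen intervals $[t-r,t)$ are disjoint, so their lengths add up to at most $T_i/\alpha$. Every time with $\mu>\alpha$ is eventually discarded, which proves the claim.

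Since $\mu\le1$, it follows that

$$\sum_{t=1}^T\mu(t)\le\int_0^1\min(T,\ T_i/\alpha)\,d\alpha=T_i\Big(1+\log\frac T{T_i}\Big). \tag{5}$$

There are at most $k$ numbers $T_i$, and their sum is $T$. By the concavity of the logarithm, $\sum_iT_i\log(T/T_i)\le T\log k$. Hence (4) and (5) show that the rows contribute at most $2T(1+\log k)$ to the sum in (3). The same argument applies to the columns. We obtain

$$\Delta\log_2T\le T\Big(\frac{22}3+\frac{16}3\log k\Big).$$

Since $\frac{22}3\log2<6$ and $\frac{16}3\log2<4$, the lemma is proved.

We turn to the random start. Lowering a threshold by $w$ multiplies the chance that an exponential variable exceeds it by at most $e^w$. This property is used in [11] to bound the chance of a single change of leader. Here we use it to show that many variables are unlikely to come near their thresholds while none exceeds its own.

**LEMMA 3.** *Let $\theta_1,\dots,\theta_m$ be fixed real numbers, and let $w,k>0$. The probability that $\xi_i\le\theta_i$ for every $i$, while $\xi_i\ge\theta_i-w$ for at least $k$ values of $i$, is at most $\exp(-ke^{-w})$.*

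**PROOF.** Put $p_i=P(\xi_i>\theta_i)$ and $q_i=P(\theta_i-w\le\xi_i\le\theta_i)$. Then

$$p_i+q_i=\min(1,e^{w-\theta_i})\le e^w\min(1,e^{-\theta_i})=e^wp_i .$$

Let $\beta=1/(1-e^{-w})$. Define $F_i$ to be $0$ if $\xi_i>\theta_i$, to be $\beta$ if $\theta_i-w\le\xi_i\le\theta_i$, and to be $1$ otherwise. Its expectation is

$$1-p_i+\frac{q_i}{e^w-1}\le1 .$$

By independence, the product of the $F_i$ has expectation at most $1$. On the event in question, this product is at least $\beta^k$. The probability is therefore at most $\beta^{-k}\le\exp(-ke^{-w})$.

**DEFINITION 2.** A *path* is a sequence $y_1,\dots,y_L$ of probability vectors on the columns. Its *scores* are the vectors

$$W_r=\xi+A(y_1+\dots+y_r),\qquad r=0,1,\dots,L.$$

Row $i$ is *close* for the path if $(W_r)_i\ge\max W_r-1$ for at least one $r$. Paths on the rows, and close columns, are defined in the same way, with $\zeta$ in place of $\xi$ and the transpose of $(1-a_{ij})$ in place of $A$.

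The next lemma is the main step. It applies to all paths at once, and hence also to paths that depend on $\xi$ and $\zeta$.

**LEMMA 4.** *Let $A$ have entries in $[0,1]$. With probability at least $1-\delta$, no component of $\xi$ or $\zeta$ exceeds $\lambda$, every path on the columns has fewer than $K$ close rows, and every path on the rows has fewer than $K$ close columns.*

**PROOF.** We first replace each path by one with a short description, using the sampling method of Althöfer [13] and of Lipton and Young [14]. Put $S=\lceil\lambda L\rceil$. Call a path *simple* if each of its terms is an average of $S$ unit vectors, repetitions being allowed. There are at most $n^{SL}$ simple paths on the columns.

Given any path $y_1,\dots,y_L$, draw $S$ columns according to each $y_r$, all independently, and let $y'_r$ be their relative frequencies. Put $Z_r=A(y'_1+\dots+y'_r)$, with $Z_0=0$. For $r\ge1$, a component of $Z_r-A(y_1+\dots+y_r)$ is a sum of $rS$ independent variables of mean zero, each confined to an interval of length $1/S$. By Hoeffding's inequality [16], it exceeds $1$ in absolute value with probability at most $2e^{-2S/r}\le2e^{-2\lambda}$. There are $mL$ such components, and (1) gives

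$$2mL\le10N\lambda/\varepsilon\le\tfrac52\lambda e^\lambda<e^{2\lambda}.$$

Hence for every path there exists a simple path such that

$$\big|(Z_r)_i-\big(A(y_1+\dots+y_r)\big)_i\big|\le1\qquad\text{for all }r,i. \tag{6}$$

By a *description* we mean a simple path together with integers $c_0,\dots,c_L$ satisfying $0\le c_0\le\lceil\lambda\rceil$ and $c_{r+1}-c_r\in\{0,1\}$. The number $M$ of descriptions is at most $n^{SL}(\lambda+2)2^L$. Since $\log n\le\lambda$,

$$\log M\le\lambda^2L^2+\lambda L+\lambda+L. \tag{7}$$

To each description attach the thresholds

$$\theta_i=\min_{0\le r\le L}\big(c_r+1-(Z_r)_i\big),\qquad i=1,\dots,m.$$

Neither the set of descriptions nor their thresholds depend on $\xi$.

Now suppose that $\max\xi\le\lambda$, and consider any path. Choose a simple path satisfying (6), and put $c_r=\lceil\max W_r\rceil$. This is a description, because $0\le\max W_{r+1}-\max W_r\le1$. By (6), for every $r$ and $i$,

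$$\xi_i\le(W_r)_i-(Z_r)_i+1\le c_r+1-(Z_r)_i.$$

Thus $\xi_i\le\theta_i$ for every $i$. If row $i$ is close, there is an $r$ with $(W_r)_i\ge c_r-2$, and then

$$\xi_i\ge(W_r)_i-(Z_r)_i-1\ge c_r-3-(Z_r)_i\ge\theta_i-4 .$$

So if the path has at least $K$ close rows, the event of Lemma 3 occurs, with $w=4$ and $k=K$, for one of the $M$ descriptions.

Since $e^4<55$, the probability that $\max\xi\le\lambda$ and some path has at least $K$ close rows is at most $Me^{-K/55}$. By (1) we have $\lambda L>16$ and

$$\lambda L+2\lambda+L\le\tfrac74\lambda L\le\tfrac9{55}\lambda^2L^2 .$$

Together with (7), this gives $Me^{-K/55}\le e^{-\lambda}$.

The same bound holds for close columns. Finally, some component of $\xi$ or $\zeta$ exceeds $\lambda$ with probability at most $Ne^{-\lambda}$. The total probability of failure is at most $(N+2)e^{-\lambda}\le\delta$, as required.

In proving Theorems 1 and 2 and the Corollary, we assume the event of Lemma 4. From (1) we have $K\le4L^4$ and $L\ge9$, so that

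$$6+4\log K\le22\log L. \tag{8}$$

**PROOF OF THEOREM 1.** Divide the first $T$ steps into $L$ blocks of $R$ steps. Let $y_r$ be the relative frequencies of the columns used in the $r$th block. The scores of this path are

$$W_r=V(rR)/R.$$

If row $i$ attains $\max V(t)$ at some time $t$ with $rR\le t\le(r+1)R$, then $d_i(rR)\le R$, so the row is close. Hence fewer than $K$ rows are used.

In the same way, the rows used in the blocks form a path whose scores are the vectors $-U(rR)/R$ with $r$ added to each component. A column that attains $\min U(t)$ at some time in $[rR,(r+1)R]$ is close for this path. This covers the columns used by a system of either kind, and (b) is proved.

Lemma 2 and (8) now give

$$G(T)-G(0)\le\frac{22\,T\log L}{\log T}.$$

Also $G(0)=R(\max\xi+\max\zeta)\le2R\lambda\le\varepsilon T/2$. Since $V(0)\ge0$ and $U(0)\le0$ in every component,

$$T\,g(T)=\max\big(V(T)-V(0)\big)-\min\big(U(T)-U(0)\big)\le G(T).$$

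These three estimates prove (a).

**PROOF OF THE COROLLARY.** At the beginning of each block, compute $U$ and $V$ in full from the start and from the numbers of times the strategies have been used. By Theorem 1(b), this takes $O(NK)$ operations. Retain the rows with $d_i\le R$ and the columns with $e_j\le R$. By the preceding proof there are fewer than $K$ of each, and no other row or column attains the best score during the block. Each step can therefore be carried out on this submatrix in $O(K)$ operations.

The total is $O(LNK+TK)$. The first term is $O(N\lambda^5/\varepsilon^3)$. For the second, put $p=50/\varepsilon$. Since $T\le2L^{44/\varepsilon}$ and $K\le4L^4$, we have $TK\le L^p$. Using $(\lambda/2p)^p\le e^{\lambda/2}$ and $e^\lambda=16N/\varepsilon$, we find

$$L^p\le(10p/\varepsilon)^p\,e^{\lambda/2}\le N+\frac{16}\varepsilon\,(10p/\varepsilon)^{2p}=N+(2/\varepsilon)^{O(1/\varepsilon)} .$$

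This gives the stated bound.

**PROOF OF THEOREM 2.** Statement (a) holds because $|\xi_i-\zeta_j|/L\le\lambda/L\le\varepsilon/4$.

For any probability vector $Y$, the vectors $L\,BY$ and $\xi+L\,AY$ differ by the same constant in every component. The second is the last score of the path $Y,\dots,Y$. Lemma 4 therefore shows that

$$\text{fewer than }K\text{ rows satisfy }\ (BY)_i\ge\max BY-1/L. \tag{9}$$

Likewise, for any probability vector $X$,

$$\text{fewer than }K\text{ columns satisfy }\ (XB)_j\le\min XB+1/L. \tag{10}$$

A solution gives positive probability only to best replies, so (b) follows.

For (c), note that the entries of $B$ lie in an interval of length $2$. An increasing affine map of this interval onto $[0,1]$ leaves all choices unchanged and halves $G$, $d_i$ and $e_j$. Thus for $B$ these quantities change by at most $2$ in a step, and Lemma 2 holds with an extra factor $2$.

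Since $g(t)\le2$, the assertion is trivial for $t\le L^{45}$. Let $t>L^{45}$, and put $\tau=\lceil\sqrt t\,\rceil$. Divide the steps from $2L\tau$ to $t-1$ into blocks of $\tau$ steps, with fewer than $\tau$ left over.

Consider a block that begins at time $s\ge2L\tau$. A row used in it has $d_i(s)\le2\tau\le s/L$, and a column used in it has $e_j(s)\le s/L$. Now $V(s)=sBY(s)$ and $U(s)=sX(s)B$. By (9) and (10), the block uses fewer than $K$ rows and fewer than $K$ columns.

The vectors from time $s$ onward form a vector system. By Lemma 2 and (8), the increase of $G$ over the block is at most

$$\frac{44\,\tau\log L}{\log\tau}\le\frac{88\,\tau\log L}{\log t}.$$

The steps outside the blocks increase $G$ by at most $2(2L+1)\tau\le10L\sqrt t$. Since $G(0)=0$ and $G(t)=t\,g(t)$,

$$g(t)\le\frac{88\log L}{\log t}+\frac{10L}{\sqrt t}.$$

Finally, $\log t\le4t^{1/4}$ and $40L\le t^{1/4}$. The last term is therefore at most $1/\log t$, and (c) follows.

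**PROOF OF THEOREM 3.** For (a), we fill in the matrix as the iteration proceeds. When a row is chosen, set all its unassigned entries equal to $0$. When a column is chosen, set all its unassigned entries equal to $1$. In each step treat the row first. Every choice depends only on the start and on rows and columns already completed, so the construction is consistent.

After $\min(m,n)-1$ steps, assign the remaining entries arbitrarily. Some row is still unused, and it has a $1$ in every used column. Some column is still unused, and it has a $0$ in every used row. Hence $\max AY(t)=1$ and $\min X(t)A=0$ for $1\le t<\min(m,n)$.

For (b), take one column for each set of $q$ of the $2q$ rows, with zeros in those rows and ones elsewhere. Every column has mean $1/2$, so $\max AY\ge1/2$ for every $Y$. If $X$ is supported on at most $q$ rows, then $\min XA=0$, and the gap is at least $1/2$.

For (c), let $H$ be a Hadamard matrix of order $m$ whose first column consists of ones. Take for $A$ the columns $\frac12(1\pm H_{\cdot j})$, $j=2,\dots,m$. Again every column has mean $1/2$, so $\max AY\ge1/2$. If $X$ is supported on $k\le m/2$ rows, then

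$$\sum_{j\ge2}(XH)_j^2=m\sum_ix_i^2-1\ge\frac mk-1\ge\frac m{2k}.$$

Some $j\ge2$ therefore has $|(XH)_j|\ge(2k)^{-1/2}$, and $\min XA\le\frac12-(8k)^{-1/2}$. A gap of at most $\varepsilon$ then requires $k\ge1/(8\varepsilon^2)$. This proves the theorem.

## BIBLIOGRAPHY

[1] G. W. BROWN, *Iterative solution of games by fictitious play*, in Activity Analysis of Production and Allocation, Wiley, 1951, 374–376.

[2] J. ROBINSON, *An iterative method of solving a game*, Ann. of Math. 54 (1951), 296–301.

[3] H. N. SHAPIRO, *Note on a computation method in the theory of games*, Comm. Pure Appl. Math. 11 (1958), 587–593.

[4] S. KARLIN, Mathematical Methods and Theory in Games, Programming, and Economics, Addison-Wesley, 1959.

[5] C. DASKALAKIS and Q. PAN, *A counter-example to Karlin's strong conjecture for fictitious play*, Proc. 55th IEEE Symposium on Foundations of Computer Science (2014), 11–20.

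[6] Y. WANG, *Tie-breaking agnostic lower bound for fictitious play*, arXiv:2507.09902, 2025.

[7] J. ABERNETHY, J. LAZARSFELD and A. WIBISONO, *Arbitrarily slow polynomial convergence of fictitious play*, arXiv:2610.08768, 2026.

[8] S. GANZFRIED, *Random initialization solves Shapley's fictitious play counterexample*, arXiv:2209.02154, 2022.

[9] M. D. GRIGORIADIS and L. G. KHACHIYAN, *A sublinear-time randomized approximation algorithm for matrix games*, Oper. Res. Lett. 18 (1995), 53–58.

[10] J. HANNAN, *Approximation to Bayes risk in repeated play*, in Contributions to the Theory of Games III, Princeton University Press, 1957, 97–139.

[11] A. KALAI and S. VEMPALA, *Efficient algorithms for online decision problems*, J. Comput. System Sci. 71 (2005), 291–307.

[12] A. DZIWOKI and R. HORČÍK, *Perturbing best responses in zero-sum games*, arXiv:2511.12523, 2025.

[13] I. ALTHÖFER, *On sparse approximations to randomized strategies and convex combinations*, Linear Algebra Appl. 199 (1994), 339–355.

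[14] R. J. LIPTON and N. E. YOUNG, *Simple strategies for large zero-sum games with applications to complexity theory*, Proc. 26th ACM Symposium on Theory of Computing (1994), 734–740.

[15] E. M. STEIN, Singular Integrals and Differentiability Properties of Functions, Princeton University Press, 1970.

[16] W. HOEFFDING, *Probability inequalities for sums of bounded random variables*, J. Amer. Statist. Assoc. 58 (1963), 13–30.
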